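# The storage capacity of Potts models for retrieval from vanishing cues

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sparse Potts network of $N$ modules, with $S$ active states, sparseness $a$ and $c_M$ connections per module, is estimated to store $p=\gamma\,c_MS^2/[a\ln(S/a)]$ concepts. With the usual Hebbian rule, however, retrieval from a fraction $m$ of the features requires $\gamma\le m/2$, so the capacity vanishes with the cue. We prove that this loss can be avoided by weighting each Hebbian increment with random saliences of the two features involved. The exact capacity of such rules is $\gamma=2/(5-m)$, or $\gamma=1/[2\ln(e/m)]$ if the threshold must be constant. For every $\gamma<2/5$ a single network retrieves from random cues of vanishing size: at full connectivity, $\ln^9(NS)$ features suffice. For symmetric rules the corresponding constant is $1/4$. The results hold from polylogarithmic to full connectivity, and raise the information recovered by pattern completion from $0.18$ to $0.58$ bits per synaptic variable.

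## I. Introduction

The recall of a concept usually starts from very little. A word or a glimpse of a shape activates a few cortical areas, and the connections between areas must supply the rest. A model of semantic memory should therefore be judged both on how many concepts it holds and on how much of a concept must be presented before the remainder is recovered.

Potts networks [1] give a simple setting for this question. Each unit stands for a cortical module, which is either silent or expresses one of $S$ values of a feature. Kropff and Treves [2] estimated that such a network, with a fraction $a$ of modules active in each concept, stores
$$p=\gamma\,\frac{c_MS^2}{a\ln(S/a)}\tag{1}$$
concepts at any level of connectivity. Their replica calculation gives $\gamma=1/4$ at threshold $U=1/2$. The mean-field theory has since been extended to local feedback and intermediate dilution [3], and to latching dynamics [4]. For binary units the best Hebbian constant is $1/2$ [5], which is also the replica optimum over all weights [6]. It is reached only as the threshold approaches the signal of the whole pattern [7], so that almost the whole pattern must be given as the cue. Rigorous work on sparse memories has mostly concerned stability and error correction with logarithmically many active units [8, 9].

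A threshold that follows the activity is known to help retrieval from partial cues [10–12]. Even then, as we shall see, the capacity of the usual rule is proportional to the size of the cue. We show that a local, one-shot rule achieves Eq. (1) with any $\gamma<2/5$ from cues of vanishing size, and that $2/5$ is the best constant for rules of its kind.

The construction combines two older ideas: progressive recall under a rising threshold [10], and the unequal allocation of power that lets sparse superposition codes be decoded in stages [13, 14]. Coding ideas have also been applied to memories for structured patterns [15]. Here the patterns are random, the allocation is drawn afresh for each pattern, and features recovered early must remain active afterwards. This last requirement produces the constant $2/5$.

Section II defines the model. Section III compares learning rules by signal-to-noise analysis and states their capacities. Section IV proves that the dynamics follows this analysis, and treats the limit of vanishing cues. Section V proves the matching upper bounds, and Section VI expresses the results in bits per synapse.

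## II. $S$-state networks with graded learning

Module $i$ has a state $\sigma_i\in\{0,\dots,S\}$, where $0$ means silent. The entries $\xi_i^\mu$ of the $p$ patterns are independent. Each is $0$ with probability $1-a$, and takes each active value with probability $\tilde a=a/S$.

When pattern $\mu$ is learned, module $i$ draws a *salience* $\tau_i^\mu\in\{0,\dots,n_*\}$. The saliences are i.i.d. and independent of the patterns, with $r_n=P(\tau\ge n)$ strictly decreasing. For active states $k,l$ the weights are
$$J_{ij}^{kl}=\frac{C_{ij}}{K}\sum_{\mu=1}^p g(\tau_i^\mu,\tau_j^\mu)\,v_{ik}^\mu v_{jl}^\mu,\qquad v_{ik}^\mu=\delta_{\xi_i^\mu k}-\tilde a,\qquad K=ac_M. \tag{2}$$
A *rule* consists of a salience law and a nonzero gain $g$. Brackets $\langle\cdot\rangle$ denote averages over independent saliences, and $\|g\|^2=\langle g^2\rangle$. The *uniform* rule $g\equiv1$ is that of [2], up to normalization. Saliences are discarded after learning.

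The connections $C_{ij}\in\{0,1\}$ are independent of patterns and saliences. We take $C_{ii}=0$ and $P(C_{ij}=1)=\rho=c_M/N$, with the pairs $(C_{ij},C_{ji})$, $i<j$, independent. This covers symmetric dilution, asymmetric dilution and full connectivity.

The input to state $k$ of module $i$, the activity, and the overlap with the first pattern are
$$h_i^k(\sigma)=\sum_{j:\sigma_j\ne0}J_{ij}^{k\sigma_j},\qquad q(\sigma)=\frac{\#\{i:\sigma_i\ne0\}}{aN},\qquad m(\sigma)=\frac{\#\{i:\sigma_i=\xi_i^1\ne0\}}{aN}.$$
All modules are updated in parallel. Each takes an active state of largest input if that input exceeds the threshold $U(q(\sigma))$, and is silent otherwise. The trajectory is denoted by $\sigma^t$.

Write $L=\ln(1/\tilde a)$ and $\ell=\ln(NS)$. We take $p$ to be the integer part of Eq. (1), with $\gamma>0$ fixed, and let $N\to\infty$ with
$$\tilde a\to0,\qquad a\le\tfrac12,\qquad \ell^{10}\le K\le aN. \tag{3}$$
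Either $a$ or $S$ may stay fixed. Note that $L\le\ell$, $\ln p=O(\ell)$ and $p\tilde a^2\sim\gamma K/L$. The letters $C,c$ denote positive constants independent of $N$, and "w.h.p." means with probability tending to one.

The *features* are the modules active in $\xi^1$. An active state $k\neq\xi_i^1$ is *wrong*. A *cue* is obtained from $\xi^1$ by silencing some features. It is *blind* if the choice depends only on $\xi^1$ and on independent randomness.

A cue leads to *retrieval* if there are $c_0>0$ and $\epsilon_N\to0$ such that, w.h.p.,

- $m(\sigma^t)\ge c_0$ and $q(\sigma^t)-m(\sigma^t)\le\epsilon_N$ at all times;
- $m(\sigma^t)\ge1-\epsilon_N$ at all sufficiently late times.

For $0<m\le1$, the capacity $\gamma_c(m)$ is the supremum of the loads at which some rule independent of $N$, some threshold and some cue of overlap $m+o(1)$ give retrieval. We also consider this supremum over restricted rules and thresholds.

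## III. Signal-to-noise analyses

The input is the sum of the term $\mu=1$ and the noise
$$Z_i^k(\sigma)=\frac1K\sum_{\mu\ge2}v_{ik}^\mu M_i^\mu(\sigma),\qquad M_i^\mu(\sigma)=\sum_{j:\sigma_j\ne0}C_{ij}\,g(\tau_i^\mu,\tau_j^\mu)\,v_{j\sigma_j}^\mu. \tag{4}$$
Let $\xi_{[n]}$ be the state that keeps the features of salience at least $n$. Its nominal activity is $r_n$. The mean signal on a feature of salience $\tau$ is, to leading order,
$$s(\tau)=\langle g(\tau,\tau')1_{\tau'\ge n}\rangle_{\tau'}\ \text{ from }\xi_{[n]},\qquad s(\tau)=q\,\bar g(\tau)\ \text{ from a blind cue of activity }q,\tag{5}$$
where $\bar g(\tau)=\langle g(\tau,\tau')\rangle_{\tau'}$.

The noise has variance close to $\gamma\|g\|^2q/L$, and there are about $e^L$ wrong states per feature. This suggests that the threshold should exceed $\sqrt{2\gamma q}\,\|g\|$, and motivates the following definition.

A *path* starts from a state $\pi^0$, which is either a blind cue of activity at most $2$ or one of the $\xi_{[n]}$. It continues through $\pi^t=\xi_{[n_t]}$, with $n_1>\dots>n_T=0$ and $n_t=0$ afterwards. Let $q_t$ and $s_t$ be its nominal activities and signals. The path is *safe with margin* $\delta\in(0,1)$ if, for every $t$,
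$$s_t(\tau)\ge(1+\delta)U(q_t)\ \text{ for }\tau\ge n_{t+1},\qquad s_t(\tau)\le(1-\delta)U(q_t)\ \text{ for }\tau<n_{t+1},\tag{6a}$$
$$U(q_t)^2\ \ge\ u_t^2:=2\gamma\|g\|^2q_t\,[1+\delta\ln(3/q_t)].\tag{6b}$$
Section IV shows that the network follows safe paths. We first construct them. Below, $\vartheta<1$ is a constant chosen close to $1$.

### A. Uniform rule

For $g\equiv1$ the signal equals the activity, and the path goes from a blind cue to $\xi^1$ in one step. With the constant threshold $U=\vartheta m$, it is safe with some margin if $2\gamma<\vartheta^2m^2$. With $U(q)=\vartheta q$, it is safe if $2\gamma<\vartheta^2m$. These are the standard signal-to-noise estimates. In both cases the cue alone must recruit every feature.

### B. Graded rule with a constant threshold

Graded learning lets each feature be recruited by all the more salient ones. Choose $V_0\ge\dots\ge V_{n_*}>0$ such that $\phi_n=V_n/r_n$ is strictly increasing. With $\tau^+=\min(\tau+1,n_*)$, put
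$$g(\tau,\tau')=\begin{cases}\phi_{\tau^+},&\tau'\ge\tau^+,\\[2pt] \dfrac{V_{\tau'}-V_{\tau'+1}}{r_{\tau'}-r_{\tau'+1}},&\tau'<\tau^+.\end{cases}\tag{7}$$
The average in Eq. (5) telescopes, and the signal from $\xi_{[n]}$ is
$$s(\tau)=r_n\,\phi_{\min(n,\tau^+)}.\tag{8}$$
It equals $V_n$ for $\tau\ge n-1$, and is at most $V_n\phi_{n-1}/\phi_n$ otherwise. A threshold with $U(r_n)=\vartheta V_n$ therefore satisfies (6a) along the path $\xi_{[n_*]},\xi_{[n_*-1]},\dots,\xi_{[0]}$. The noise is set by
$$\|g\|^2=\Big\langle\frac{V_{\tau^+}^2}{r_{\tau^+}}\Big\rangle+\sum_{n<n_*}r_n\frac{(V_n-V_{n+1})^2}{r_n-r_{n+1}}.\tag{9}$$

For $m<1$ take $r_n=m^{n/n_*}$, so that the cue $\xi_{[n_*]}$ has overlap $m+o(1)$. A constant threshold corresponds to $V_n=1$. Then
$$\|g\|^2=1+n_*(m^{-1/n_*}-1)\longrightarrow\ln(e/m)\qquad(n_*\to\infty).$$
Hence a safe path exists whenever $2\gamma\ln(e/m)<1$.

### C. Graded rule with a regulated threshold

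Keep the same $r_n$, and take $V_n=\sqrt{r_n}$ and $U(q)=\vartheta\sqrt q$. This is the form of the self-control threshold of [12]. The second line of Eq. (7) now keeps the early features above the rising threshold. Equation (9) gives
$$\|g\|^2=1+\frac{1-m}{(1+m^{1/(2n_*)})^2}\longrightarrow\frac{5-m}4 ,$$
so a safe path exists whenever $\gamma<2/(5-m)$.

All four constructions are optimal in their classes.

**Theorem 1.** *Under (3), for every $0<m\le1$, the capacity $\gamma_c(m)$ is as follows.*

| | constant threshold | arbitrary threshold |
|---|---|---|
| uniform rule | $m^2/2$ | $m/2$ |
| all rules (2) | $1/[2\ln(e/m)]$ | $2/(5-m)$ |

*For symmetric gains and $m<1$, one has $\gamma_c(m)\le1/[4(1-m)]$.*

The lower bounds are proved in Section IV C and the upper bounds in Section V. The cues in the second row consist of the most salient features. Section IV D shows that the constant $2/5$ needs no such choice.

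## IV. Retrieval analysis

After one step the state depends on the weights, so the noise can no longer be treated as independent of it. As in the rigorous theory of the Hopfield model [16, 17], we deal with this by bounding the effect of *every* small set of errors.

In this section the rule may depend on $N$. We assume that $\|g\|\ge1$ and that there are functions $\psi,b\ge0$ with
$$0\le g(\tau,\tau')\le\psi(\tau)\psi(\tau')+b(\tau)+b(\tau'),\qquad\langle\psi^3+b^2\rangle\le C,\qquad g,\psi^2,b\le G:=C\sqrt{K/\ell^3}.\tag{10}$$
In particular $\|g\|\le C$. The rules of Section III satisfy these assumptions.

### A. Diluted connectivity

**Lemma 1.** *W.h.p. the following hold.*

1. *Every module sends and receives at most $2c_M$ connections.*
2. *For every $\nu\ge1$ and all sets $X,Y$ of at most $\nu$ modules, one can delete at most $16\nu\ell$ of the connections from $X$ to $Y$ so that no module sends or receives more than $20\rho\nu$ of the others.*
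3. *For every set $X$ of at most $2aN$ modules, all but $2aN/\ell$ modules $i$ satisfy $|\sum_{j\in X}C_{ij}-\rho|X||\le K/\ell$.*

*Proof.* Part 1 is Chernoff's bound. The number $C(Y,X)$ of connections from $X$ to $Y$ is a sum of independent variables in $[0,2]$, with mean between $\rho(|X|-1)|Y|$ and $\rho|X||Y|$. Thus $P(C(Y,X)\ge z)\le e^{-z/2}$ for $z\ge20\rho|X||Y|$. There are at most $e^{3\nu\ell}$ pairs of sets of size at most $\nu$. So w.h.p., for all $\nu$ and all such pairs,
$$C(Y,X)<\max(20\rho|X||Y|,\,8\nu\ell).$$
Apply this to the modules of $Y$ that receive more than $20\rho\nu$ connections from $X$. Together they receive fewer than $8\nu\ell$. The same holds for senders, which proves part 2.

If part 3 fails, a set $Y$ of $\lceil aN/\ell\rceil$ modules deviates in one direction. Then $C(Y,X)$ differs from its mean by at least $|Y|K/(2\ell)$. This has probability at most $2e^{-caNK/\ell^3}$, and there are at most $e^{CaN\ell}$ pairs $X,Y$. ∎

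### B. Propagation of errors

For two states, write $J(\sigma',\sigma)=\sum_{i:\sigma_i'\ne0}h_i^{\sigma_i'}(\sigma)$.

**Lemma 2.** *W.h.p., for every integer $1\le\nu\le aN$ and all states $\sigma,\sigma'$ with at most $\nu$ active modules,*
$$|J(\sigma',\sigma)|\le\nu\,\Delta\!\left(\frac{\nu}{aN}\right),\qquad\Delta(x)=C\big(L^2x^{1/4}+\sqrt{\ell^3/K}\big).$$

*Proof.* It suffices to treat powers of two $\nu\le2aN$. Put $x=\nu/(aN)$ and fix a graph satisfying Lemma 1.

Each $KJ_{ij}^{kl}$ is a sum of independent centered terms bounded by $G$, with total variance at most $CK$. By Bernstein's inequality, w.h.p. all weights have modulus at most $C\sqrt{\ell/K}$. Apply part 2 of Lemma 1 to the active sets of $\sigma$ and $\sigma'$. The deleted connections contribute at most $C\nu\sqrt{\ell^3/K}$. The remaining ones do not depend on the patterns, and have degrees at most $D=20xK$. Let $X_\nu$ be the largest modulus of their contribution, over all $\sigma,\sigma'$.

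The decoupling inequality [18, Theorem 3.1.1] states that
$$E\Big\|\sum_{i\ne j}f_{ij}(Y_i,Y_j)\Big\|\le8\,E\Big\|\sum_{i\ne j}f_{ij}(Y_i,\hat Y_j)\Big\|$$
for independent $Y_i$, an independent copy $(\hat Y_i)$, and vector-valued $f_{ij}$. We use it to replace the presynaptic patterns and saliences by an independent copy. Symmetrizing on each side then gives
$$EX_\nu\le\frac{32}K\,E\max_{\sigma,\sigma'}|\chi^{\mathsf T}W\hat\chi| .$$
Here $\chi_i^\mu,\hat\chi_j^\mu$ are independent signs. The matrix $W$ has one diagonal block per pattern, with entries $g(\tau_i^\mu,\hat\tau_j^\mu)v_{i\sigma_i'}^\mu\hat v_{j\sigma_j}^\mu$ on the remaining connections.

The Hanson–Wright inequality [19] gives, for fixed $W$,
$$P(|\chi^{\mathsf T}W\hat\chi|>z)\le2\exp\big[-c\min(z^2/\|W\|_F^2,\ z/\|W\|_{\rm op})\big].$$
There are at most $e^H$ pairs of states, where $H=2\nu\ln(e/(x\tilde a))\le C\nu L\ln(3/x)$. Hence
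$$EX_\nu\le\frac CK\Big(\sqrt H\,E\max\|W\|_F+H\,E\max\|W\|_{\rm op}\Big).$$

We bound both norms with one consequence of Chernoff's bound. Consider $e^{C\ell}$ sums, each with independent terms in $[0,2G^2]$ and mean at most $CK$. Their maximum has expectation at most $C(K+G^2\ell)\le CK$.

First, $\|W\|_F^2\le\nu DR_1$, where $R_1$ is the maximum over $i,j,k,l$ of $\sum_\mu(g\,v_{ik}^\mu\hat v_{jl}^\mu)^2$. Since $ER_1\le CK$, we get $E\max\|W\|_F\le CK\sqrt{\nu x}$.

Second, let $z_i^\mu=\max_k|v_{ik}^\mu|\le1$, so that $E(z_i^\mu)^2\le2a$. Let $R_2$ be the maximum of
$$\sum_{i\in\mathcal N}(\psi^3+b^2)(\tau_i^\mu)\,(z_i^\mu)^2$$
over all patterns, both copies, and all in- and out-neighborhoods $\mathcal N$. Again $ER_2\le CK$.

Suppose that a matrix is supported on a graph and has entries bounded in modulus by $\alpha_i\beta_j$. By Cauchy–Schwarz, its squared operator norm is at most
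$$\Big(\max_j\sum_{i\sim j}\alpha_i^2\Big)\Big(\max_i\sum_{j\sim i}\beta_j^2\Big).$$
Apply this to the three terms of (10). By Hölder's inequality, a sum of $\psi^2z^2$ over at most $D$ neighbors is at most $D^{1/3}R_2^{2/3}$. Therefore
$$\|W\|_{\rm op}\le D^{1/3}R_2^{2/3}+2\sqrt{DR_2},\qquad E\max\|W\|_{\rm op}\le CKx^{1/3}.$$

Altogether $EX_\nu\le C\nu Lx^{1/3}\ln(3/x)$. Markov's inequality gives
$$P(X_\nu>\nu L^2x^{1/4})\le CL^{-1}x^{1/12}\ln(3/x),$$
and the sum over powers of two is $O(1/L)$. ∎

### C. Following a safe path

**Proposition.** *Assume (10), and let a path be safe with a margin $\delta$ independent of $N$. Suppose that*
$$q_t\ge\ell^4/K,\qquad q_1\ge\delta q_0^4,\qquad\sum_{t\le T}q_t\le1/\delta,$$
*and that $U(q)/U(r_n)\to1$ whenever $q/r_n\to1$, uniformly in $n$. Then there is $\zeta>0$ such that, w.h.p., the trajectory started at $\pi^0$ differs from $\pi^t$ in at most $\tilde a^\zeta q_t^2\,aN$ modules at every time $t$.*

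*Proof.* We estimate the signal and the noise in the states $\pi^t$, and then proceed by induction.

*Signal.* The term $\mu=1$ in the input to a wrong state is nonpositive. For the correct state of a feature $i$, it is a sum of terms in $[0,G/K]$. These are independent given $\tau_i^1$, and given the cue in the blind case. Their total mean is $(1+o(1))s_t(\tau_i^1)$.

We have $G\ell/K=o(\sqrt{q_t})$, $q_tK\ge\ell^4$ and $T\le K/\delta$. Bernstein's inequality therefore shows that w.h.p., for all $t$ and $i$:

- the correct state of a feature receives the signal $(1+o(1))s_t(\tau_i^1)+o(\sqrt{q_t})$;
- module $i$ receives $d=(1+o(1))q_tK$ connections from active modules;
- $q(\pi^t)=(1+o(1))q_t$.

Condition on the graph, on $\xi^1$ and its saliences, and on the cue.

*Noise.* Let $0<z\le u_t$ and $\lambda=Lz/(\gamma\|g\|^2q_tK)$. Since $u_t^2\le Cq_t\ell$, we have $\lambda G\le C/\sqrt{q_tK}\to0$ and $\lambda^2G^2d\tilde a\le C\tilde a\to0$.

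Let $Y$ be the contribution of one pattern $\mu\geq2$ to $KZ_i^k(\pi^t)$. Given $\xi_i^\mu$ and $\tau_i^\mu$, it is a sum of $d$ independent centered terms bounded by $G$. The conditional mean of $e^{\pm\lambda Y}$ is thus at most
$$\exp\Big[(\tfrac12+o(1))\,\lambda^2(v_{ik}^\mu)^2\,d\,\tilde a\,\langle g(\tau_i^\mu,\tau')^2\rangle_{\tau'}\Big].$$
The exponent is uniformly $o(1)$, so $Ee^{\pm\lambda Y}\le1+(\frac12+o(1))\lambda^2d\tilde a^2\|g\|^2$. Multiplying over patterns gives, with $y=\ln(3/q_t)$,
$$P(\pm Z_i^k(\pi^t)>z)\le\tilde a^{(1-o(1))(z/u_t)^2(1+\delta y)}.\tag{11}$$

Choose $0<\epsilon<\delta/2$ such that $(1-\epsilon)^2(1+\delta y)\ge1+\delta y/2$ for all $y\ge\ln(3/2)$. Call a module *bad* for $\pi^t$ if a wrong state has noise above $(1-\epsilon)u_t$, or if it is a feature whose correct state has noise of modulus above $\epsilon u_t$.

There are at most $NS=aN/\tilde a$ wrong states and $2aN$ features. By (11), for a suitable $\zeta>0$ and large $L$, the expected number of bad modules is at most
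$$5aNe^{-cLy}\le5aN\,\tilde a^{2\zeta}q_t^9 .$$
Put $x_t=\tilde a^\zeta q_t^2$. Since $q_{t+1}\ge\delta q_t^4$ for every $t$, the probability of more than $x_{t+1}aN/2$ bad modules is at most $C\tilde a^\zeta q_t$. The sum over $t\le T$ tends to zero, and later times involve the same event as time $T$.

*Induction.* Work on these events and on that of Lemma 2. Suppose that $\sigma^t$ and $\pi^t$ differ in at most $\nu=\lfloor x_taN\rfloor$ modules. If they are equal, as at $t=0$, their inputs agree. Otherwise let $\sigma^+,\sigma^-$ be their restrictions to the modules where they differ, so that
$$h(\sigma^t)-h(\pi^t)=h(\sigma^+)-h(\sigma^-).$$

At most $\nu/2$ modules have an input that changes by more than $8\Delta(x_t)$. Indeed, otherwise $\lceil\nu/4\rceil$ such changes in distinct modules have the same sign. They define a state $\sigma'$ with $|J(\sigma',\sigma^+)-J(\sigma',\sigma^-)|>2\nu\Delta(x_t)$, contrary to Lemma 2.

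Now $\Delta(x_t)=o(\sqrt{q_t})=o(u_t)$, and the actual threshold is $(1+o(1))U(q_t)$. Consider a module that is neither bad nor among those $\nu/2$. By (6b), its wrong states are below threshold. By (6a), if it is a feature, its correct state is above threshold exactly when $\tau_i^1\ge n_{t+1}$. It therefore takes the value $\pi_i^{t+1}$. Since $x_t\le x_{t+1}$ for $t\ge1$, at most $x_{t+1}aN$ modules are in error at the next step. ∎

The paths of Section III have bounded length, activities bounded below and continuous thresholds. The Proposition thus proves the lower bounds of Theorem 1. For $m=1$ the uniform rule serves for all four entries.

### D. Limit case

A small blind cue contains hardly any of the most salient features. We therefore add a term to the gain that lets any cue recruit them. These features are rare enough that the term adds almost no noise.

**Theorem 2.** *Assume (3) and let $\gamma<2/5$. There are constants $\zeta,C>0$ and, for each $N$, a rule and a threshold function with the following property. From any blind cue of overlap $m\ge\ell^9/K$, w.h.p., the state differs from $\xi^1$ in at most $\tilde a^\zeta aN$ modules at all times $t\ge C\ln(3/m)$.*

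*If $\gamma<1/4$, the gain can be taken symmetric. If $m$ is fixed, the rule can be taken independent of $N$, and gives retrieval in the sense of Section II.*

*Proof.* *The rule.* Fix $\omega>1$ close to $1$, and then a small $0<\eta<\min(1,\omega-1)$. Put
$$r_n=(1+\eta n)\,\omega^{-2n},\qquad V_n=r_n\omega^n,\qquad\phi_n=\omega^n .$$
Then $\omega\le r_n/r_{n+1}\le\omega^2$, and $V_n$ is nonincreasing. Let $n_*$ be the last index with $r_{n_*}\ge\ell^4/K$, so that $n_*\le C\ell$.

Let $g_0$ be the gain (7) or, in the symmetric case, $g_0=\omega^{\min(\tau,\tau')+1}$. Define
$$g(\tau,\tau')=g_0(\tau,\tau')+b(\tau)+b(\tau'),\qquad b(\tau)=\frac{\eta\,\omega^\tau}{(\tau+j_0)^2},$$
where $j_0\ge1$ is so large that $b(\tau+1)\ge\sqrt\omega\,b(\tau)$. We have $\langle b^2\rangle\le\sum_nr_nb(n)^2\le4\eta^2$.

The second line of (7) is at most $\phi_{\tau'}$, so in both cases $g_0\le\omega^{\min(\tau,\tau')+1}$. Also $\omega^{2n_*}=(1+\eta n_*)/r_{n_*}\le CK/\ell^3$. Hence (10) holds with $\psi(\tau)=\omega^{(\tau+1)/2}$, and $\|g\|\ge\langle g_0\rangle\ge1$.

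Extend the sums in (9) to infinity and let $\eta\to0$. Dominated convergence gives, uniformly in $N$,
$$\|g\|^2\le1+\frac{\omega^2}{(1+\omega)^2}+o_\eta(1).$$
In the symmetric case $\|g_0\|^2\le2\langle r_\tau\omega^{2\tau+2}\rangle$, which gives $\|g\|^2\le2\omega^2+o_\eta(1)$. The leading terms tend to $5/4$ and $2$ as $\omega\to1$. We can therefore fix $\omega$ and $\eta$ so that
$$2\gamma\|g\|^2\omega^4\le1,\qquad1+3\eta\omega<\omega^{1/3}.$$

*The threshold.* The function $\bar g_0$ is nondecreasing and bounded; for the gain (7) it equals $1$. Thus $\bar g$ is increasing and $b\le\bar g\le Cb$. Since $b$ grows geometrically, each interval $[\omega^{n-1},\omega^n]$ contains a bounded number of values of $\bar g$. For a small constant $\delta$ we can then choose
$$\theta_n\in[\omega^{n-2/3},\omega^{n-1/3}]\quad\text{with}\quad|\bar g(\tau)/\theta_n-1|\ge\delta\ \text{ for all }\tau.$$
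Set $U(q)=q\,\theta_{n(q)}$, where $n(q)\in\{0,\dots,n_*\}$ minimizes $|\ln(q/r_n)|$. This threshold has the continuity required by the Proposition.

For $r_{n_*}\le q\le2$ and $n=n(q)$, we have $r_n/\omega\le q\le2\omega r_n$. Hence
$$U(q)^2/q\ge\omega^{-3}(1+\eta n)\ge2\gamma\|g\|^2\,\omega(1+\eta n),\qquad\ln(3/q)\le\ln3+(2n+1)\ln\omega .$$
This gives (6b) when $\delta$ is small.

*The first step.* Let $n=n(m)$. The cue recruits the saliences with $\bar g(\tau)>\theta_n$, and (6a) holds by the choice of $\theta_n$. This set is nonempty, because
$$\frac{b(n_*)^2}{\omega^{2n}}\ge\frac{c}{\ell^4}\,\frac{r_n}{r_{n_*}}\ge\frac{c\,mK}{\ell^8}\to\infty .$$
It therefore has the form $\{\tau\ge n_1\}$. From $b(\tau)\ge b(0)\omega^{\tau/2}$ we get $n_1\le2n+C$. Since $r_n\le\omega^{-n}$, it follows that $q_1\ge c\,\omega^{-4n}\ge cm^4$ and $n_1\le C\ln(3/m)$.

*The later steps.* From $\xi_{[n]}$, the signal is at least $r_n\omega^n$ for $\tau\ge n-1$. By Cauchy–Schwarz, $\langle b\,1_{\tau'\ge n}\rangle\le2\eta\sqrt{r_n}\le2\eta r_n\omega^n$. So for $\tau\le n-2$ the signal is at most $r_n\omega^{n-1}(1+3\eta\omega)$. Thus (6a) holds along $\xi_{[n_1]},\xi_{[n_1-1]},\dots,\xi_{[0]}$. The activities grow geometrically, so their sum is bounded, and the Proposition applies.

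For fixed $m$ the same argument works with $n_*$ a large constant. ∎

Combined with Theorem 1, this places the capacity for blind cues between $2/5$ and $2/(5-m)$. For symmetric gains it lies between $1/4$ and $1/[4(1-m)]$. Both constants of Theorem 2 are therefore the exact limits of the capacity as $m\to0$.

## V. Overloaded networks

We now prove the upper bounds of Theorem 1. The rule is fixed, and its gains may have either sign. The cue is arbitrary, and the threshold $U_t$ at time $t$ may depend on the whole history.

Let $F$ be the set of features, and let $A(\sigma)\subseteq F$ be those in their correct state in $\sigma$. Give each module *mass* $1/(aN)$. For $i,j\in F$ and $A\subseteq F$, put
$$g_{ij}=g(\tau_i^1,\tau_j^1),\qquad s_i(A)=\frac1{aN}\sum_{j\in A}g_{ij},\qquad w_i=\frac1{aN}\sum_{j\in F}g_{ij}^2 .$$
By the law of large numbers, the mass of $F$ tends to $1$, and $\frac1{aN}\sum_{i\in F}w_i\to\|g\|^2$, both in probability.

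### A. Noise in partially retrieved states

**Lemma 3.** *For every $0<\delta<1/10$ there is $\epsilon>0$ such that, w.h.p., every state with $m(\sigma)\ge\delta$ and $q(\sigma)-m(\sigma)\le\epsilon$ satisfies the following.*

1. *All but $\delta aN$ features have $|h_i^{\xi_i^1}(\sigma)-s_i(A(\sigma))|\le\delta$.*
2. *At least $aN/10$ modules outside $F$ have an input above $(1-\delta)\sqrt{2\gamma\,m(\sigma)}\,\|g\|$.*

*Proof.* Take $\epsilon\le1/10$. Condition on a graph satisfying Lemma 1, and on $\xi^1$ and its saliences, with $|F|\sim aN$. The number of states in question is at most
$$2^{|F|}\big(e/(\epsilon\tilde a)\big)^{\epsilon aN}\le e^{2\epsilon aNL}.$$

Apply part 3 of Lemma 1 to the active set of $\sigma$ and to each salience class of $A(\sigma)$. All but $o(aN)$ modules satisfy all these estimates; call them *typical*. A typical module receives $d_i=(q(\sigma)+o(1))K$ active connections. The term $\mu=1$ contributes $o(1)$ to its wrong states and, for a feature, $s_i(A(\sigma))+o(1)$ to its correct state. It remains to study the noise.

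*Step 1: local estimates.* Call a pattern $\mu\ge2$ *large* for $(i,\sigma)$ if $|M_i^\mu|>K/L^2$, and *small* otherwise. We claim that w.h.p., whenever $d_i\le3K$,
$$\#\{\text{large }\mu\}\le L^6,\qquad\sum_{\mu\ge2}(M_i^\mu)^2\le Cp\tilde aK,\qquad\sum_{\text{small }\mu}(M_i^\mu)^2\ge p\tilde a\,\big(d_i\|g\|^2-o(K)\big).\tag{12}$$
Only the restriction of $\sigma$ to the neighbors of $i$ matters, so there are at most $Ne^{4KL}$ cases. In each case the variables $M=M_i^\mu$ are i.i.d. in $\mu$, and $|M|\le CK$.

By Hoeffding's inequality, a pattern is large with probability at most $2e^{-cK/L^4}$. The first bound therefore fails with probability at most $(2pe^{-cK/L^4})^{L^6}\le e^{-c'KL^2}$.

For the second bound, let $Q\le CK$ be the sum of the squares of the terms of $M$, so that $EQ\le C\tilde aK$. Symmetrize these terms given $\tau_i^\mu$, and use the Gaussian bound for sums of signs. For small $c$ this gives
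$$Ee^{cM^2/K}\le E(1-8cQ/K)^{-1/2}\le1+C\tilde a .$$
The second bound thus fails with probability at most $e^{-p\tilde a}$.

The same estimate gives $EM^4\le C\tilde aK^2$, while $EM^2=d_i\tilde a(1-\tilde a)\|g\|^2$. A sum of independent nonnegative variables $Y_\mu$ falls $z$ below its mean with probability at most $\exp(-z^2/(2\sum EY_\mu^2))$. For $Y_\mu=(M_i^\mu)^2$ and $z=p\tilde aK/L$, this is at most $e^{-cp\tilde a/L^2}$. Removing the large patterns costs at most $CL^6K^2=o(p\tilde aK)$.

Since $p\tilde a\sim\gamma Ke^L/L$, all three exponents are much larger than $KL$. This proves (12).

*Step 2: noise on the features.* Fix $\sigma$. Let $I$ be a subset of the union of $F$ with the active set of $\sigma$, and let $\sigma_I$ be $\sigma$ with $I$ silenced. Condition on all saliences and on the pattern entries outside $I$. For typical $i\in I\cap F$, the numbers $M_i^\mu(\sigma_I)$ are then fixed, and the variables $Z_i=Z_i^{\xi_i^1}(\sigma_I)$ are independent.

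Suppose these numbers satisfy (12), and let $\lambda=\kappa L$ with $\kappa$ a small constant. Then
$$\ln Ee^{\pm\lambda Z_i}\le\tilde a\sum_\mu\Big(\frac{\lambda M_i^\mu}K\Big)^2e^{\lambda|M_i^\mu|/K}\le C\kappa^2L+C\tilde aL^8e^{C\kappa L}=C\kappa^2L+o(1).$$
If $\kappa$ is small compared with $\delta^2$, Chernoff's bound gives $\sum_i|Z_i|\le\delta^2aN/16$, except with probability $e^{-caNL}$. Here $c$ does not depend on $\epsilon$. For $\epsilon<c/3$, the bound thus holds w.h.p. for all $\sigma$ and all of the at most $4^{aN}$ sets $I$.

Now choose $I$ uniformly at random. Given $i\in I$, the mean of $Z_i$ is half the noise in $\sigma$, because $C_{ii}=0$. Averaging over $I$ gives
$$\sum_{\text{typical }i\in F}|Z_i^{\xi_i^1}(\sigma)|\le\delta^2aN/4 .$$
At most $\delta aN/2$ of these terms exceed $\delta/2$, which proves part 1.

*Step 3: noise on the silent modules.* Fix $\sigma$, with activity $q$. At least $N/3$ typical modules are silent in both $\sigma$ and $\xi^1$. Condition on all saliences and on the pattern entries in the active set of $\sigma$, and suppose that (12) holds for these modules. Their noises are then independent.

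We use Kolmogorov's lower bound [20, Lemma 8.1]. It states that a sum of independent centered terms, bounded by $B$ and of total variance $\Sigma^2$, exceeds $z$ with probability at least $e^{-(1+o(1))z^2/2\Sigma^2}$, provided $z/\Sigma\to\infty$ and $zB/\Sigma^2\to0$.

For the small patterns in $Z_i^k$, we have $B=L^{-2}$ and $(1-o(1))\gamma q\|g\|^2/L\le\Sigma^2\le C/L$. Take $z=(1-\delta/2)\sqrt{2\gamma q}\,\|g\|$. Independently, with probability $1-o(1)$, no large pattern has $\xi_i^\mu=k$, and then the large patterns contribute $O(\tilde aL^6)$. Hence
$$P(Z_i^k>z-o(1))\ge\tilde a^{1-\delta/2}.$$

For each $\mu$, the indicators $(\delta_{\xi_i^\mu k})_k$ are negatively associated. This property survives multiplication by a common number and addition of independent vectors [21]. The probability that all $S$ states fail is therefore at most the product of the separate probabilities, and so at most $\exp(-a\tilde a^{-\delta/2})$.

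If fewer than $aN/10$ modules succeed, at least $N/4$ fail. Summing over the possible sets of successes bounds the probability of this by
$$(10e/a)^{aN/10}\exp(-aN\tilde a^{-\delta/2}/4)\le e^{-aNL}.$$
A union bound over $\sigma$ proves part 2. ∎

### B. The cost of a trajectory

Suppose that retrieval occurs. Take $\delta$ much smaller than $c_0$, and write $A_t=A(\sigma^t)$ and $m_t=m(\sigma^t)$. In each case below we let $N\to\infty$ and then $\delta\to0$.

The state $\sigma^{t+1}$ has only $o(aN)$ wrongly active modules. Part 2 of Lemma 3 therefore forces $U_t\ge(1-\delta)\sqrt{2\gamma m_t}\,\|g\|$. By part 1, there is a set $B_t\subseteq A_{t+1}$, of mass at least $m_{t+1}-\delta$, such that
$$s_i(A_t)\ge U_t-\delta\ge\beta\sqrt{m_t}\quad(i\in B_t),\qquad\beta=(1-\delta)\sqrt{2\gamma}\,\|g\|-\delta/\sqrt{c_0}.\tag{13}$$
Choose a time $T$ with $m_T,m_{T+1}\ge1-\delta$.

*Uniform rule.* Here $s_i(A_0)=m_0$, so (13) gives $2\gamma\le m$. If the threshold is constant, then $m_0\ge U_T-\delta\ge\beta\sqrt{m_T}$, which gives $2\gamma\le m^2$.

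For general rules the overlap need not be monotone in time, so we extract a monotone chain. Put $t_0=T$ and $y_0=m_T$. As long as $y_{k-1}>m_0$, let $t_k+1$ be the first time the overlap is at least $y_{k-1}$, and put $y_k=m_{t_k}<y_{k-1}$. The times decrease, so the chain ends at some $y_R\in[c_0,m_0]$. The set $B_{t_0}$ has mass at least $1-2\delta$. For $k\geq 1$, the set $B_{t_k}$ has mass at least $y_{k-1}-\delta$.

*Constant threshold.* For $i\in B_{t_k}$ we have $s_i(A_{t_k})\ge\beta\sqrt{y_0}$, and hence $w_i\ge\beta^2y_0/y_k$ by Cauchy–Schwarz. Thus the set $\{i:w_i\ge\beta^2y_0z\}$ has mass at least $1-2\delta$ for $z\le1/y_0$, and at least $1/z-\delta$ for $1/y_0<z\le1/y_R$. Integrating over $z$ gives
$$\|g\|^2+o(1)\ge\beta^2\big[1-2\delta+y_0\ln(y_0/m_0)-\delta y_0/c_0\big].$$
In the limit, $2\gamma\ln(e/m)\le1$.

*Arbitrary threshold.* Fix $i\in B_{t_0}$. Let $\Gamma(y)$ be the integral over $[0,y]$ of the decreasing rearrangement of $j\mapsto g_{ij}$. Then $\int\Gamma'^2=w_i$, and $\Gamma(y_k)\ge\beta\sqrt{y_k}$ whenever $i\in B_{t_k}$.

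Let $\Phi$ be the piecewise linear interpolation of $\sqrt y$ at $0$ and at these points $y_k$. It is increasing and concave, and $\Gamma\ge\beta\Phi$ at its nodes. Summation by parts gives $\int_0^{y_0}\Gamma'\Phi'\ge\beta\int_0^{y_0}\Phi'^2$. By Cauchy–Schwarz, $w_i\ge\beta^2\int_0^{y_0}\Phi'^2$.

The first segment contributes $1$ to the last integral. The segment from $y_k$ to the next node $y'\ge y_{k-1}$ contributes
$$\frac{y'-y_k}{(\sqrt{y'}+\sqrt{y_k})^2}\ge\frac14\Big(1-\frac{y_k}{y_{k-1}}\Big).$$
The set $B_{t_k}\cap B_{t_0}$ has mass at least $y_{k-1}-4\delta$. Summing over $i$, we obtain
$$\|g\|^2+o(1)\ge\beta^2\Big[1-2\delta+\frac14\sum_{k=1}^R(y_{k-1}-4\delta)\Big(1-\frac{y_k}{y_{k-1}}\Big)\Big]\ge\beta^2\Big[1-2\delta+\frac{y_0-m_0}4-\delta\ln\frac2{c_0}\Big].$$
In the limit, $2\gamma\,[1+(1-m)/4]\le1$, that is, $\gamma\le2/(5-m)$.

*Symmetric gain.* For a feature $i$, let $t(i)\le\infty$ be the first time at which $s_i(A_t)\ge\beta\sqrt{m_t}$. It is finite on $B_T$. By (13), apart from a set of mass $\delta$, the set $A_{t(i)}$ lies in
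$$E_i=A_0\cup\{j:t(j)<t(i)\}.$$
Since $g$ is bounded and $m_t\ge c_0$, Cauchy–Schwarz gives $\frac1{aN}\sum_{j\in E_i}g_{ij}^2\ge(\beta-C\delta)^2$, with $C$ independent of $\delta$. Sum this over $i\in B_T\setminus A_0$. No pair of modules occurs in both orders, so by symmetry
$$\tfrac12\|g\|^2+o(1)\ge(1-2\delta-m_0)(\beta-C\delta)^2.$$
In the limit, $4\gamma(1-m)\le1$. This completes the proof of Theorem 1. ∎

For the uniform rule at a constant threshold $U$, Eq. (13) at time $T$ also gives $\gamma\le U^2/2$, which is $1/8$ at $U=1/2$. The value $1/4$ in [2] comes from a solution of the mean-field equations with overlap close to $1/2$, and so does not describe retrieval of the whole pattern.

## VI. Information capacity

A pattern has entropy $(1+o(1))aNL$ nats. With $Nc_MS^2$ synaptic variables, counted as in [2], the load (1) amounts to $\gamma$ nats per variable. A cue of overlap $m$ already supplies a fraction $m$ of this. The information added by completion is therefore
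$$\mathcal I=\frac{(1-m)\,\gamma}{\ln2}\quad\text{bits per synaptic variable.}$$

For the uniform rule, Theorem 1 gives a supremum of $2/(27\ln2)\approx0.11$ with a constant threshold, and $1/(8\ln2)\approx0.18$ with a regulated one. The latter is the classical completion capacity of additive Hebbian learning in binary networks [22].

For graded rules the supremum is
$$\mathcal I=\frac2{5\ln2}\approx0.58,$$
which is larger by a factor $16/5$. It is approached with blind cues of vanishing size. Symmetric gains reach $1/(4\ln2)\approx0.36$.

## VII. Discussion

The scaling $c_MS^2/[a\ln(S/a)]$ does not require large cues. A vanishing fraction of a concept suffices at four fifths of the load at which Hebbian patterns cease to be stable. At full connectivity that fraction can be as few as $\ln^9(NS)$ features, and we have not tried to optimize the exponent. Even with a constant threshold, grading replaces the factor $m^2$ by $1/\ln(e/m)$ when the cue consists of salient features.

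The constants have a simple origin. In units of $\|g\|^2$, recruiting the features costs $1$, and keeping them active while the threshold rises costs a further $1/4$. With symmetric gains, every connection used for recruitment carries the same noise in the reverse direction, and the total is $2$. The saliences can be assigned at random, so a concept needs only an order among its features, which need not reflect their meaning.

The results have several limits. They are asymptotic, and convergence in $\tilde a$ is likely to be slow, as it is for the uniform rule [7]. They concern parallel updating, cues without wrong features, and at least polylogarithmic connectivity. The upper bounds apply to fixed rules of the form (2) and to retrieval as defined in Section II. Whether arbitrary weights can exceed $2/5$ from vanishing cues remains open.
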